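# The Strong Price of Anarchy for Graph Coloring Games with General Payoff Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph coloring game, the vertices of a finite, unweighted graph choose from a common set of colors. Each edge pays both of its ends an amount read off from one symmetric table of non-negative integers. The strong price of anarchy of the table is the supremum, over all graphs, of the ratio between optimal welfare and the welfare of a strong equilibrium. It is known to lie between 1 and 2.

We prove that for every fixed $0<\varepsilon<1$, no algorithm distinguishes tables with strong price of anarchy at most $1+\varepsilon$ from tables with strong price of anarchy exactly 2. The number of colors is part of the input. The same holds if the colors are the points of a given finite metric space and payoff is the fixed concave function $\min\{x,2-x\}$ of their distance. Consequently, every sound method with machine-checkable certificates fails to prove any bound below 2 for some table whose true value is at most $1+\varepsilon$.

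Two positive results delimit the theorem. Whether the strong price of anarchy equals 1 is decidable in polynomial time. If coalitions have at most $\ell$ members, for fixed $\ell\ge2$, then the price of anarchy is computable and does not depend on $\ell$.

## 1 Model, Notation, Basic Notions

A *table* is a symmetric, non-zero $k\times k$ matrix $A$ of non-negative integers. Its indices are the *colors*, and $A^*$ is its largest entry. Rational tables are covered by scaling. All graphs $G=(V,E)$ are finite, undirected, simple and without isolated vertices. The vertices are the *players*, and each of them may use every color.

Under a coloring $c$, the edge $vw$ has *contribution* $A(c(v),c(w))$. *Payoff* and *welfare* are
$$\mu_v(c):=\sum_{w\in N(v)}A(c(v),c(w)),\qquad W(c):=\sum_{v\in V}\mu_v(c).$$
The largest welfare on $G$ is denoted $W_{\rm OPT}$.

An *improvement* by a non-empty coalition $S\subseteq V$ is a coloring $c'$ that agrees with $c$ outside $S$ and has $\mu_v(c')>\mu_v(c)$ for all $v\in S$. Members who keep their color can be dropped from $S$. We call $c$ *$\ell$-stable* if no coalition of at most $\ell$ players has an improvement, *stable* if it is 1-stable, and a *strong equilibrium* if no coalition has an improvement. The *strong price of anarchy* is
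$$\mathrm{SPoA}(A):=\sup\Big\{\frac{W_{\rm OPT}}{W(c)}\;:\;G\text{ a graph},\ c\text{ a strong equilibrium on }G\Big\}.$$
The supremum is over a non-empty set, since a single edge has a strong equilibrium. Using $\ell$-stable colorings instead defines $\mathrm{PoA}_\ell(A)$.

The following bound is known [4, 16]. We include its short proof.

**1 Remark.** For every table, $1\le \mathrm{SPoA}(A)\le2$.

*Proof.* Let $c$ be a strong equilibrium and $c^*$ an optimal coloring. Start with $S=V$. If $S$ switches to $c^*$, some $v\in S$ does not gain. So $\mu_v(c)$ is at least the contribution under $c^*$ of the edges from $v$ into $S$. Remove $v$ from $S$ and repeat. Each edge is counted once, so $W(c)\ge W(c^*)/2$. ∎

## 2 Previous, Related Work and Our Contribution

### Previous and Related Work

For the table that pays 1 for different colors and 0 otherwise, the price of anarchy is $k/(k-1)$ [12, 14]. Kun, Powers and Reyzin [14] asked about other payoffs. Kliemann, Shirazi Sheykhdarabadi and Srivastav [13] treated $A(a,b)=f(|a-b|)$ with $f$ non-negative and concave, and proved an upper bound of 3. Their bounds come from finite certificates, called splittings, which they search for by computer. They ask how the underlying parameter can be computed or approximated, and when graphs attain it.

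Strong equilibria are due to Aumann [3], and the strong price of anarchy to Andelman, Feldman and Mansour [1]. It has been analyzed for cut games [9], coordination games [2], clustering games [7] and polymatrix common-payoff games [16]. Bachrach et al. [4] introduced coalitional smoothness as a general way to certify upper bounds.

In several settings, such general methods are exact. Roughgarden [17] showed that smoothness gives the worst-case price of anarchy of congestion games with prescribed cost functions. Chandan, Paccagnan and Marden [5] compute exact values by linear programming, for a given number of players. Ferguson et al. [8] do the same for coalitions in resource allocation games with a common objective.

Known hardness results concern a given graph. Existence of a strong equilibrium is NP-complete for weighted coordination games [16]. Closest to our reduction is the work of Daskalakis and Papadimitriou [6]: existence of a pure equilibrium for identical players on a succinctly given two-dimensional grid is NEXP-complete. In extremal graph theory, Hatami and Norine [11] proved a result of the same flavor as ours, the undecidability of linear inequalities between homomorphism densities. We know of no earlier undecidability result for a worst-case price of anarchy.

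### Our Direction

We follow [13] in regarding the payoff as the input and the worst case over all graphs as the output. For coalitions, we ask whether any general method can determine this output, or even improve on Remark 1 whenever a large improvement is true.

### Our Contribution and Techniques

A *Wang tile* is a unit square with labeled sides. A *periodic tiling* by a finite set $T$ of Wang tiles is a map $\mathbb Z^2\to T$ such that touching sides have equal labels and which is invariant under $n\mathbb Z^2$ for some $n\ge1$. Gurevich and Koryakov [10] proved that it is undecidable whether $T$ has a periodic tiling. Our main result is the following reduction.

**2 Theorem.** From a finite set $T$ of Wang tiles and a rational $0<\varepsilon<1$, one can compute a table $A$, with $16|T|+O(1)$ colors and entries of size $O(1/\varepsilon)$, such that:

- if $T$ has a periodic tiling, then $\mathrm{SPoA}(A)=2$;
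- otherwise, $\mathrm{SPoA}(A)\le1+\varepsilon$.

**3 Corollary.** Fix $0<\varepsilon<1$ and $0\le\delta<1/2$.

(a) No algorithm computes $\mathrm{SPoA}(A)$ up to additive error $\delta$ for all tables $A$.

(b) No recursively enumerable set of tables contains all tables with $\mathrm{SPoA}\le1+\varepsilon$ and none with $\mathrm{SPoA}=2$.

(c) For tables with $\mathrm{SPoA}(A)=2$, no computable function of $A$ bounds the size of the smallest graph that has a strong equilibrium with ratio above $1+\varepsilon$.

*Proof.* Apply Theorem 2 with a sufficiently small rational parameter. An algorithm as in (a), or an exhaustive search up to a bound as in (c), would decide periodic tiling. A set as in (b) would make the tile sets without periodic tiling recursively enumerable. Those with one are recursively enumerable too, so the problem would again be decidable. ∎

Part (a) is best possible, since the constant answer $3/2$ has error at most $1/2$. Part (b) applies to the tables for which a sound method proves $\mathrm{SPoA}<2$, provided its certificates are finite and can be checked by an algorithm.

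We also prove three further results.

- Theorem 2 persists when the colors form a finite metric space and payoff is $\min\{x,2-x\}$ applied to their distance $x$. When payoff is the distance itself, we obtain a gap between $1+\varepsilon$ and $4/3$ (Theorem 10).
- For every table and every fixed $\ell\ge2$, we have $\mathrm{PoA}_\ell(A)=\mathrm{PoA}_2(A)$, and this value is computable (Theorem 11).
- Whether $\mathrm{SPoA}(A)=1$ is decidable in polynomial time (Proposition 12). So $\varepsilon$ cannot be removed from Theorem 2.

The difficulty in Theorem 2 is that no grid is given. The graph is arbitrary, degrees are unbounded, and all players have the same options. The geometry has to be forced by the absence of improvements.

Some of our colors represent tiles, and others, called *probes*, are possible deviations from them. Individual deviations force a player with a tile to have equally many tiled neighbors in each of six directions. Coalitions along cycles then force these neighborhoods to close up as in the triangular lattice. On a correctly tiled torus the same coalitions fail, because some player would need two colors at once.

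All this happens through small differences between nearly maximal entries. A final gadget lets a tiled torus, and nothing else, stabilize an arbitrarily long cycle whose edges contribute only $A^*/2$.

### Open Problems

- Is the strong price of anarchy computable for tables $f(|a-b|)$ with concave $f$, as in [13]? Our metric spaces are not subsets of the line, and we prove no undecidability for that case.
- Does Theorem 2 hold for some fixed number of colors?
- Does it hold when the supremum ranges over edge-weighted graphs?

## 3 Balanced Graphs

The six *directions* are $d_0=(1,0)$, $d_1=(1,1)$, $d_2=(0,1)$ and $d_{i+3}=-d_i$, with indices modulo 6. Let $Q$ be the graph on $\mathbb Z_4^2$ in which $x$ is adjacent to each $x+d_i$. Its 16 vertices are called *positions*.

The *circuits* of $Q$ are the triangles $\{x,x+d_i,x+d_{i+1}\}$ and the hexagons $(x+d_0,\dots,x+d_5)$. All are induced cycles of $Q$. We fix an orientation and a first vertex for each triangle. Every circuit is then a sequence $\gamma=(x_0,\dots,x_{L-1})$ with $L\in\{3,6\}$ and indices modulo $L$.

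A *balanced graph* is a graph $H$ with a position for each vertex such that:

- adjacent vertices have adjacent positions;
- each vertex has the same positive number of neighbors in all six directions. This number may depend on the vertex.

For a circuit $\gamma$, let $H_\gamma$ be the digraph formed by the edges between consecutive positions of $\gamma$, directed from $x_{i-1}$ to $x_i$. The length of a directed cycle in $H_\gamma$ is a multiple of $L$. Cycles have no repeated vertices, and we call one *long* if its length exceeds $L$.

**4 Lemma.** Let $H$ be a non-empty balanced graph such that no $H_\gamma$ has a long cycle. Then there is a map $h:\mathbb Z^2\to V(H)$, invariant under $n\mathbb Z^2$ for some $n\ge1$, such that $h(y+d_i)$ is a neighbor of $h(y)$ in direction $d_i$, for all $y\in\mathbb Z^2$ and $i\in\{0,2\}$.

*Proof.* For each triangle $\gamma$, every vertex of $H_\gamma$ has equal in-degree and out-degree. So its arcs can be partitioned into directed cycles, all of length 3. Fix these partitions and call their cycles *faces*.

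Let $v$ have position $x$, and let $w$ be a neighbor in direction $d_i$. The edge $vw$ lies in exactly one face over $\{x,x+d_i,x+d_{i+1}\}$. Map $w$ to the third vertex of that face. This defines a permutation of $N(v)$. Its cycles are directed cycles over the hexagon around $x$, so they have length 6.

Thus the edges at $v$ are partitioned into *wheels* with center $v$, each containing one edge in each direction. Two edges of a face belong to the same wheel at their common end.

For a wheel $\omega$, follow its edge in direction $d_i$, and let $\sigma_i(\omega)$ be the wheel at the other end that contains this edge. Then $\sigma_i$ is a permutation of the wheels, with inverse $\sigma_{i+3}$.

The edges of $\omega$ in directions $d_0$ and $d_1$ lie in a common face, whose third edge has direction $d_1-d_0=d_2$. Hence $\sigma_2\sigma_0=\sigma_1$. The face containing the edges in directions $d_1$ and $d_2$ likewise gives $\sigma_0\sigma_2=\sigma_1$. So $\sigma_0$ and $\sigma_2$ commute. Fix a wheel $\omega$ and let $h(i,j)$ be the center of $\sigma_0^i\sigma_2^j(\omega)$. Both permutations have finite order, which gives the invariance. ∎

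A coalition along a long cycle will be hindered by *chords*, that is, arcs of $H_\gamma$ that join two vertices of the cycle without belonging to it. The next lemma controls them. A *diamond* is a pair of distinct directed paths of length 2 with the same start and the same end.

**5 Lemma.** Suppose that $H_\gamma$ has no diamond, and let $C$ be a shortest long cycle in $H_\gamma$. Then at most one chord enters each vertex of $C$, and no two consecutive vertices of $C$ are both entered by chords.

*Proof.* Write $C=v_0v_1\dots$ with cyclic indices. A chord $v_j\to v_i$ and the segment of $C$ from $v_i$ to $v_j$ form a shorter directed cycle. Its length must be $L$, so $v_j=v_{i+L-1}$. This proves the first claim.

If chords enter both $v_i$ and $v_{i+1}$, we have the two paths
$$v_{i+L-1}\to v_i\to v_{i+1}\qquad\text{and}\qquad v_{i+L-1}\to v_{i+L}\to v_{i+1}.$$
They form a diamond, since $v_i\ne v_{i+L}$ on a long cycle. ∎

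## 4 The Payoff Table

Fix $T$ and $\varepsilon$. Let $D:=110$, and let $M$ be the least multiple of 4 with
$$M>44D\qquad\text{and}\qquad \frac{M}{M-22D}\le1+\varepsilon .$$
Assign distinct numbers $\eta_x\in\{3,\dots,18\}$ to the positions.

### Class Colors

For each position $x$ we define a *class* $K_x$ of colors, said to have position $x$. The classes are disjoint. Each $a\in K_x$ has an *offset* $\alpha(a,x')$ toward each position $x'$ adjacent to $x$. Offsets that are not specified are 0.

- **Tile colors.** For each $\tau\in T$ there is a color $(x,\tau)\in K_x$.
- **High colors.** For each $i\in\{0,\dots,5\}$ there is a color in $K_x$ with offset $\eta_x+1$ toward $x+d_i$ and offset $\eta_x$ toward the other five neighbors of $x$.
- **Low colors.** One color in $K_x$ has all six offsets equal to $-1$.
- **Diamond tests.** For each circuit $\gamma$ and index $i$ there is a test with four colors: $X\in K_{x_{i-1}}$, $\;Y^+,Y^-\in K_{x_i}$ and $Z\in K_{x_{i+1}}$. We set $\alpha(Y^\pm,x_{i-1})=\pm1$ and $\alpha(Y^\pm,x_{i+1})=\mp1$.
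- **Winding tests.** For each circuit $\gamma$ there is a test with one color in $K_{x_i}$ for every index $i$, *state* $s\in\{1,2,3\}$ and *bonus* $u\in\{1,2\}$. This color has offset $u$ toward $x_{i-1}$.

All class colors other than tile colors are *probes*. Let $\bar\alpha(a)$ be the sum of the six offsets of $a$. Then $|\bar\alpha(a)|\le109<D$.

Two colors of one winding test, at positions $x_{i-1}$ and $x_i$, *agree* if either $i\ne0$ and their states are equal, or $i=0$ and their states differ. Two probes at adjacent positions *clash* if they belong to different tests, or if they belong to the same winding test and do not agree. High and low colors belong to no test and clash with nothing.

Two tile colors at adjacent positions *fit* unless the positions differ by $\pm d_0$ or $\pm d_2$ and the two tiles, placed accordingly, have different labels on their common side.

We define a symmetric function $\beta$ on class colors $a\in K_x$ and $b\in K_{x'}$. If $x$ and $x'$ are not adjacent, which includes $x=x'$, let $\beta(a,b)$ be 0, 1 or 2 according as neither, one or both of $a,b$ are probes. If $x$ and $x'$ are adjacent, let
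$$\beta(a,b):=\begin{cases}
0&\text{for tile colors that fit,}\\
-1&\text{for tile colors that do not fit,}\\
\alpha(a,x')&\text{for a probe $a$ and a tile color $b$,}\\
\max\{\alpha(a,x'),\alpha(b,x)\}&\text{for probes that do not clash,}\\
\min\{\alpha(a,x'),\alpha(b,x)\}&\text{for probes that clash.}
\end{cases}$$
All values of $\beta$ lie between $-1$ and $19$.

### The Entries

We add a *pin color* $z_x$ and a *gate color* $r_x$ for each position, and three more colors $o,q,p$. Class colors, pin colors and $o$ are called *inner*. Gate colors, $q$ and $p$ are called *outer*. The symmetric table $A$ is as follows.

| Pair of colors | Entry |
|---|---|
| class colors $a$ and $b$ | $M-3D+\beta(a,b)$ |
| $r_x$ and $a\in K_x$ | $M-D-\bar\alpha(a)$ |
| $o$ and a probe $a$ | $M-D-\bar\alpha(a)$ |
| $o$ and a tile color | $M-D-1$ |
| $o$ and $o$; $\;z_x$ and $z_x$ | $M$ |
| $z_x$ and $a\in K_x$ | $M-3D$ |
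| $z_x$ and any other inner color | $M-22D$ |
| $q$ and $r_x$ | $M/4$ |
| $p$ and $q$; $\;p$ and $p$ | $M/2$ |
| all remaining pairs | $0$ |

We have $A^*=M$, and the size bounds of Theorem 2 hold. Two properties can be read off directly.

**(P1)** The entry is at least $M-22D>M/2$ for two inner colors, and for $r_x$ with a color in $K_x$. All other entries are at most $M/2$.

**(P2)** For $a\in K_x$, the function $A(a,\cdot)$ is maximized by $r_x$. If $a$ is a tile color, this is the only maximizer. If $a$ is a probe, then $A(a,o)=A(a,r_x)$.

### The Excess

For a probe $a\in K_x$ and a class color $b$ at an adjacent position $x'$, define
$$g(a,b):=\beta(a,b)-\alpha(a,x').$$
This is what a player with color $a$ gains when a neighbor changes from a tile color in $K_{x'}$ to $b$. Writing $y_+=\max\{y,0\}$, we have
$$g(a,b)=\begin{cases}0&\text{if $b$ is a tile color,}\\ \big(\alpha(b,x)-\alpha(a,x')\big)_+&\text{if $b$ is a probe not clashing with $a$,}\\ -\big(\alpha(a,x')-\alpha(b,x)\big)_+&\text{if $b$ clashes with $a$.}\end{cases}\tag{1}$$
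Within a diamond test, the only non-zero values are
$$g(X,Y^+)=g(Y^+,Z)=g(Z,Y^-)=g(Y^-,X)=1.\tag{2}$$
Within a winding test, let $a$ have position $x_{i-1}$, and let $b$ have position $x_i$ and bonus $u$. Then
$$\big(g(a,b),\,g(b,a)\big)=\begin{cases}(u,0)&\text{if $a$ and $b$ agree,}\\(0,-u)&\text{otherwise.}\end{cases}\tag{3}$$

## 5 The Upper Bound

In this section the graph is arbitrary, and any of the colors may occur. We begin with individual deviations.

**6 Lemma.** Let $c$ be stable, and let $v$ have a tile color in $K_x$.

(i) Every neighbor of $v$ with a class color has a position adjacent to $x$. Her color is either high or a tile color that fits $c(v)$.

(ii) In each of the six directions, the number of neighbors of $v$ with a tile color equals the number of neighbors of $v$ with color $r_x$.

(iii) If $v$ alone changes to a test color in $K_x$, her payoff stays the same.

*Proof.* Let $m_j$ count the neighbors with a tile color in $K_{x+d_j}$. Let $\nu$ count the neighbors colored $r_x$ or $o$. If $v$ changes to a probe $a\in K_x$, her payoff changes by
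$$\Delta(a)=\sum_{j=0}^5\alpha(a,x+d_j)\,(m_j-\nu)+\sum_{w\in N(v)}e(a,w),\tag{4}$$
where the table gives the following correction terms:

- $e(a,w)=1$ if $c(w)$ is $o$, or a class color at a position not adjacent to $x$, or a tile color at an adjacent position that does not fit $c(v)$;
- $e(a,w)=g(c(w),a)$ if $c(w)$ is a probe at an adjacent position;
- $e(a,w)=0$ otherwise.

If $a$ is high or low, then every $e(a,w)$ is non-negative by (1). Stability gives $\Delta(a)\le0$. For the low color this yields $\sum_j(m_j-\nu)\ge0$. For the $i$-th high color $a$ it yields
$$\eta_x\sum_j(m_j-\nu)+(m_i-\nu)+\sum_we(a,w)\le0 .$$
Hence $m_i\le\nu$ for every $i$, and therefore $m_i=\nu$ for every $i$. It follows that $e(a,w)=0$ for all high $a\in K_x$ and all $w\in N(v)$.

In particular, the first case in the list never occurs. So no neighbor has color $o$, which proves (ii). If a neighbor has a probe $b$, then $g(b,a)=0$ for high $a$. This forces $\alpha(b,x)\ge\eta_x\ge3$, so $b$ is high, which proves (i).

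Finally, let $a$ be a test color. Its offsets are at most 2, so $g(b,a)=0$ for high $b$. Both sums in (4) vanish, which proves (iii). ∎

**7 Lemma.** If, in some strong equilibrium $c$, a player with a tile color in $K_x$ has a neighbor colored $r_x$, then $T$ has a periodic tiling.

*Proof.* Let $H$ be induced by the players who have a tile color and a neighbor with the gate color of the same position. Then $H$ is non-empty. If $v\in V(H)$ has a neighbor $w$ with a tile color, then Lemma 6 applied to $w$ shows $w\in V(H)$. So, by the same lemma, $H$ is balanced and the colors of adjacent vertices fit.

Suppose that each $v$ in a set $S\subseteq V(H)$ changes to a test color $a_v$ of her own class. By Lemma 6(iii), the gain of $v$ is exactly
$$\sum_{w\in S\cap N(v)}g(a_v,a_w).\tag{5}$$

*No $H_\gamma$ has a diamond.* Otherwise, use the corresponding diamond test. Give $X$ to the start, $Y^+$ and $Y^-$ to the two middle vertices, and $Z$ to the end. By (2) and (5), all four players gain.

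*No $H_\gamma$ has a long cycle.* Otherwise, let $S$ be the vertex set of a shortest one. Since $\gamma$ is induced in $Q$, every edge within $S$ is an arc of the cycle or a chord.

Cut the cycle into laps of $L$ vertices, each starting at position $x_0$. There are at least two laps. So we can assign states from $\{1,2,3\}$ to the laps such that cyclically consecutive laps have different states. Each player takes the color of the winding test of $\gamma$ with her position and the state of her lap. Her bonus is 1 if a chord enters her, and 2 otherwise.

The colors agree along every arc of the cycle. By (3), the sum (5) for a player consists of:

- the bonus of her successor;
- zero from her predecessor;
- non-negative terms from the chords that leave her;
- a term of at least $-1$ from each chord that enters her.

A player entered by no chord thus gains at least 1. By Lemma 5, any other player is entered by exactly one chord and has a successor with bonus 2. She also gains at least 1. This is an improvement, a contradiction.

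Now Lemma 4 applies. Assigning to $y\in\mathbb Z^2$ the tile of $h(y)$ gives a periodic tiling. ∎

**8 Proposition.** If $T$ has no periodic tiling, then $\mathrm{SPoA}(A)\le1+\varepsilon$.

*Proof.* Let $c$ be a strong equilibrium. Call an edge *poor* if its contribution is at most $M/2$. By (P1), each poor edge has an end with an outer color, and each edge between two outer colors is poor.

Let $S$ consist of the players who have an outer color and a poor edge. Let all of them change to $o$, and consider an edge $vw$ with $v\in S$.

If $vw$ was poor, then $w$ has an inner color or lies in $S$. Both ends now have inner colors, so the contribution strictly increases.

If $vw$ was not poor, then $c(v)=r_x$ and $c(w)\in K_x$ for some $x$. By Lemma 7, $c(w)$ is a probe. By (P2), the contribution is unchanged.

So every member of $S$ gains, and $S$ must be empty. Hence there is no poor edge, and every edge contributes at least $M-22D$. This gives $W_{\rm OPT}/W(c)\le M/(M-22D)\le1+\varepsilon$. ∎

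## 6 The Lower Bound

**9 Proposition.** If $T$ has a periodic tiling, then $\mathrm{SPoA}(A)=2$.

*Proof.* Choose a multiple $n$ of 4 such that the tiling is invariant under $n\mathbb Z^2$ and $n^2\ge64M$. We build a colored graph from the following parts.

- The *torus* has vertex set $\mathbb Z_n^2$ and edges in the six directions. Positions are given by reduction modulo 4. Each player has the tile color prescribed by her position and the tiling.
- For each position $x$, one *pin* colored $z_x$ and one *gate* colored $r_x$ are joined to all $n^2/16$ torus players at $x$. The pin also has $Mn^2$ pendant *leaves* colored $z_x$.
- Four *relays* colored $q$ are joined to all 16 gates.
- A *cycle* of even length $N\ge4$ is colored $p$. One of its vertices, the *hub*, is joined to the four relays.

We show that this coloring is a strong equilibrium. Consider a recoloring in which every player who changes color strictly gains. We prove that nobody changes.

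**Leaves and pins.** Leaves have the largest possible payoff and do not change. A pin who changes loses at least $Mn^2$ on her leaves and gains at most $Mn^2/16$ elsewhere. So pins do not change.

**Torus players stay in their classes.** A torus player at position $x$ has eight edges and payoff
$$6(M-3D)+(M-3D)+(M-D)=8M-22D .$$
She cannot gain if one of her edges ends up with contribution at most $M-22D$. Her pin therefore confines her to $K_x\cup\{z_x\}$. This holds for all torus players. If she took $z_x$, her torus edges would then contribute $M-22D$ each. So she stays in $K_x$.

**Torus players do not change.** Suppose that a torus player takes a probe $a$. By (P2), the contribution of her gate edge changes by at most $-\bar\alpha(a)$, whatever the gate does. So her gain is at most $\sum_jg(a,b_j)$, where $b_0,\dots,b_5$ are the new colors of her torus neighbors. She thus needs a *supporter*: a torus neighbor whose new color $b$ has $g(a,b)>0$. By (1), this $b$ is a probe that does not clash with $a$ and has the strictly larger offset on their edge.

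Among the torus players with high colors, one with the largest $\eta_x$ has no supporter. Indeed, her offsets are at least $\eta_x$, while those of her neighbors are at most $\eta_x$. So no high color is taken.

Test colors have offsets of at least $-1$, so low colors do not support them. A player with a test color is therefore supported from the same test.

In a diamond test, following supporters leads by (2) to a player $v$ with color $Y^+$. Her supporter has color $Z$ and needs a neighbor with color $Y^-$. But the supporter's only torus neighbor at that position is $v$, a contradiction.

In a winding test, (3) shows that the supporter is the next player along the circuit and has an agreeing color. Triangles and hexagons close up in the torus, so $L$ such steps lead back to the first player. The state changes in exactly one of these steps, a contradiction.

The only probes left are low colors, and they do not support each other. So all torus players end with tile colors. Then none of their edges has increased its contribution, and none of them changes.

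**Gates.** By (P2), a gate who changes loses at least $n^2/16\ge4M$ on her torus edges. She gains at most $4M$ on her other four edges. So gates do not change.

**Relays.** A relay has payoff above $4M$. Each color other than $q$ has a non-zero entry with at most one gate color, so it would give her at most $2M$. Relays do not change.

**The hub.** Her payoff is $3M$. Each color other than $p$ has entry at most $M/4$ with $q$, so it would give her at most $M+2M$. She does not change.

**The cycle.** If some cycle player changes, take the first one encountered when walking from the hub. Her old payoff is $M$, and her predecessor still has color $p$. With color $q$ she receives at most $M/2+M/2$. With any other new color she receives at most $0+M$. So she does not gain, a contradiction.

The coloring is thus a strong equilibrium for every even $N\ge4$. Its $N$ cycle edges contribute $M/2$ each, and the number of other edges does not depend on $N$. Coloring everyone with $o$ yields $M$ on every edge. So the ratio tends to 2 as $N\to\infty$, and Remark 1 gives equality. ∎

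Propositions 8 and 9 prove Theorem 2.

## 7 Concave Payoff on Metric Spaces

We now require the colors to be the points of a finite metric space with rational distances, and the contribution of an edge to be $f$ applied to the distance between its colors. For both functions below, an edge with equal colors pays nothing.

**10 Theorem.** Let $f(x)=\min\{x,2-x\}$ and $\rho=2$, or let $f(x)=x$ and $\rho=4/3$. From $T$ and a rational $\varepsilon>0$, one can compute a finite metric space of diameter at most 2 whose strong price of anarchy under $f$ is at least $\rho$ if $T$ has a periodic tiling, and at most $1+\varepsilon$ otherwise.

*Proof.* Take the table $A$ of Section 4, where $M>44D$ is a multiple of 4 to be chosen large. Put $t:=4M$. The points are the *copies* $(a,i)$, where $a$ is a color and $1\le i\le t$.

The distance between distinct points $(a,i)$ and $(b,j)$ is $2-A(a,b)/M$ for the first function, and $1+A(a,b)/M$ for the second. These numbers lie in $[1,2]$, so they define a metric. After scaling by $M$, the contribution is 0 for equal points and $A(a,b)+\kappa$ for distinct points. Here $\kappa=0$ for the first function and $\kappa=M$ for the second. Adding $\kappa$ to all entries of a table does not affect improvements.

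Suppose that $T$ has a periodic tiling. The graph of Proposition 9 has a proper coloring with 18 colors: the positions serve for the torus, and the rest is bipartite. Use it to choose the copies. The payoffs then equal those under $A+\kappa$, and after any recoloring they are at most those under $A+\kappa$. So we again have a strong equilibrium. Properly chosen copies of $o$ yield $M+\kappa$ on every edge. The ratio tends to $(M+\kappa)/(M/2+\kappa)=\rho$.

Now suppose that $T$ has no periodic tiling. Consider a strong equilibrium, and let $c$ record its underlying colors. We go through Section 5.

*Lemma 6.* Let $v$ change to a uniformly random copy of the probe $a$. Her expected gain is at least (4), less $2M/t=1/2$ for each neighbor $w$ with $c(w)=a$. Such a neighbor has the same position as $v$, so $e(a,w)=1$. These terms remain positive, and the proof gives (i) and (ii) as before. By (i), $v$ has no neighbor in her own class. So equal points play no role in (iii).

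*Lemma 7.* The coalitions used there change colors only within classes. By (i), they neither create nor remove an edge with equal points. The proof is unchanged.

*Proposition 8.* Define poor edges and $S$ from $A$ and $c$. Let the members of $S$ take copies of $o$ so as to minimize the number of edges with equal points. For $v\in S$, let $F$ be the set of her edges whose other end now has a copy of $o$. All of these were poor. By minimality, at most $|F|/t$ of them join equal points. If $F$ is non-empty, its average contribution is therefore at least $(1-1/t)(M+\kappa)>M/2+\kappa$. The other edges of $v$ behave as in Proposition 8. So every member gains, and again there is no poor edge.

Finally, by changing to a random copy of her own color, any player obtains at least $(1-1/t)(M+\kappa-22D)$ per edge in expectation. By stability, her average per edge is already this large. The ratio is at most
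$$\frac{M+\kappa}{(1-1/t)(M+\kappa-22D)},$$
which is at most $1+\varepsilon$ for large $M$. ∎

## 8 Bounded Coalitions

The coalitions in Lemma 7 can be arbitrarily large. This cannot be avoided.

**11 Theorem.** For every table $A$ and every integer $\ell\ge2$, we have $\mathrm{PoA}_\ell(A)=\mathrm{PoA}_2(A)$. This value is rational or infinite, and it is computable from $A$.

The second half of the proof describes a coloring by the distribution of its edges. This follows the correspondence between local interaction and correlated equilibria of Mailath, Samuelson and Shaked [15].

*Proof.* For a stable coloring $c$, let $R(v)$ be the set of best responses of $v$. Call an edge $vw$ *loose* if there are $a\in R(v)$ and $b\in R(w)$ with
$$A(a,b)>\max\{A(a,c(w)),\,A(c(v),b)\}.$$
Both ends of a loose edge gain by changing to $a$ and $b$. Let $\lambda$ be the infimum of the average edge contribution, over all stable colorings without loose edges on all graphs. Then $\mathrm{PoA}_\ell(A)\le\mathrm{PoA}_2(A)\le A^*/\lambda$, where $A^*/0=\infty$.

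For the converse, let $c$ be such a coloring of $G$, and let $N>\ell A^*$. Every finite graph has finite covers of arbitrarily large girth. Let $G'$ be a cover of the tensor product $G\times K_{N,N}$, with girth above $\ell$ and a constant number of sheets. Then $G'$ is bipartite. Each of its vertices has exactly $N$ neighbors over each neighbor of its image in $G$. Lifting $c$ to $G'$ therefore preserves the best responses and the average contribution.

Suppose that a coalition $S$ of at most $\ell$ players has an improvement $c'$ on $G'$. A member whose new color is not a best response would lose at least $N$ by changing alone, and the other members restore at most $\ell A^*$. So all new colors are best responses. Hence each $v\in S$ can point to a neighbor $w\in S$ with $A(c'(v),c'(w))>A(c'(v),c(w))$. Since $S$ induces a forest, two members point to each other. Their edge projects to a loose edge of $G$, a contradiction.

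The lifted coloring is thus $\ell$-stable. On the bipartite graph $G'$, an optimal coloring yields $A^*$ on every edge. This proves $\mathrm{PoA}_\ell(A)\ge A^*/\lambda$.

It remains to compute $\lambda$. A *kind* is a pair $\theta=(a_\theta,R_\theta)$ consisting of a color and a set of colors containing it. Player $v$ has kind $(c(v),R(v))$. Whether an edge is loose depends only on the kinds of its ends. Let $y_{\theta\theta'}$ be the fraction of ordered pairs of adjacent players that have kinds $\theta,\theta'$. Then:

- $y$ is symmetric and non-negative, has sum 1, and vanishes on loose pairs;
- for each $\theta$, either row $\theta$ is zero, or the set of maximizers of $b\mapsto\sum_{\theta'}y_{\theta\theta'}A(b,a_{\theta'})$ is exactly $R_\theta$.

The second condition holds because a sum of functions that all have the set of maximizers $R_\theta$ has that set of maximizers too.

Conversely, scale any rational solution $y$ to integers. For each non-zero row $\theta$, take a left and a right set of players colored $a_\theta$, all of one large size. Join the left set of $\theta$ to the right set of $\theta'$ by a $y_{\theta\theta'}$-regular bipartite graph. This gives a stable coloring without loose edges and with the prescribed edge distribution.

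For each choice of the non-zero rows, the conditions form a finite system of rational linear equations and weak or strict inequalities. Rational solutions are dense in its solution set. So $\lambda$ is the infimum of $\sum y_{\theta\theta'}A(a_\theta,a_{\theta'})$ over finitely many such systems. It is rational and can be found by linear programming. ∎

## Appendix

### A Tables with Strong Price of Anarchy 1

Let $P(a):=\{b:A(a,b)=A^*\}$. Call a color $a$ *maximal* if $P(a)$ is not properly contained in any $P(b)$.

**12 Proposition.** We have $\mathrm{SPoA}(A)=1$ if and only if $A(a,b)=A^*$ for all maximal colors $a,b$, including $a=b$. This condition can be checked in polynomial time.

*Proof.* Assume the condition, and let $c$ be a strong equilibrium. Let $S$ consist of the players with an edge of contribution below $A^*$. Let each $v\in S$ take a maximal color $a$ with $P(a)\supseteq P(c(v))$. Edges leaving $S$ keep contribution $A^*$, and edges within $S$ attain it. So all members gain. Hence $S$ is empty and $c$ is optimal.

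Now let $a,b$ be maximal with $A(a,b)<A^*$. If $P(a')=P(a)$ and $P(b')=P(b)$, then also $A(a',b')<A^*$. Otherwise we would have $b'\in P(a)$ and so $a\in P(b')=P(b)$. We may thus assume that $A(a,b)$ is largest among all these pairs $a',b'$.

Take an edge $vw$ with colors $a,b$. Attach to $v$ exactly $A^*$ leaves of each color in $P(a)$, and do the same for $w$ with $P(b)$. The leaves cannot gain. If $v$ takes a color $a'$ with $P(a')\ne P(a)$, then by maximality she loses at least $A^*$ on her leaves, so she cannot gain. The same holds for $w$. The remaining changes do not increase the contribution of $vw$.

So the coloring is a strong equilibrium. It is not optimal, because a tree can be colored so that every edge contributes $A^*$. ∎

## References

[1] N. Andelman, M. Feldman, Y. Mansour. Strong price of anarchy. *Games and Economic Behavior* 65 (2009), 289–317.

[2] K. R. Apt, B. de Keijzer, M. Rahn, G. Schäfer, S. Simon. Coordination games on graphs. arXiv:1501.07388.

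[3] R. J. Aumann. Acceptable points in general cooperative n-person games. *Contributions to the Theory of Games IV* (1959), 287–324.

[4] Y. Bachrach, V. Syrgkanis, É. Tardos, M. Vojnović. Strong price of anarchy, utility games and coalitional dynamics. *SAGT* 2014, 218–230.

[5] R. Chandan, D. Paccagnan, J. R. Marden. When smoothness is not enough: Toward exact quantification and optimization of the price-of-anarchy. arXiv:1904.10915.

[6] C. Daskalakis, C. H. Papadimitriou. The complexity of games on highly regular graphs. *ESA* 2005.

[7] M. Feldman, O. Friedler. A unified framework for strong price of anarchy in clustering games. *ICALP* 2015, 601–613.

[8] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, J. R. Marden. Collaborative coalitions in multi-agent systems: Quantifying the strong price of anarchy for resource allocation games. arXiv:2308.08045.

[9] L. Gourvès, J. Monnot. On strong equilibria in the max cut game. *WINE* 2009.

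[10] Yu. Sh. Gurevich, I. O. Koryakov. A remark on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13 (1972), 319–321.

[11] H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS* 24 (2011), 547–565.

[12] M. Hoefer. *Cost Sharing and Clustering under Distributed Competition.* PhD thesis, Universität Konstanz, 2007.

[13] L. Kliemann, E. Shirazi Sheykhdarabadi, A. Srivastav. Price of anarchy for graph coloring games with concave payoff. arXiv:1507.08249.

[14] J. Kun, B. Powers, L. Reyzin. Anti-coordination games and stable graph colorings. *SAGT* 2013. arXiv:1308.3258.

[15] G. J. Mailath, L. Samuelson, A. Shaked. Correlated equilibria and local interactions. *Economic Theory* 9 (1997), 551–556.

[16] M. Rahn, G. Schäfer. Efficient equilibria in polymatrix coordination games. arXiv:1504.07518.

[17] T. Roughgarden. Intrinsic robustness of the price of anarchy. *STOC* 2009, 513–522.
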